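# Lossless Data-Driven Control Synthesis for Nonlinear Systems with Actuation Uncertainty: Exactness, Approximation, and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust data-driven controller should reject an input only if it fails for some system that fits the data. We study this requirement for Control Certificate Functions (CCFs) and control-affine systems, given $N$ noise-free samples and strict global Lipschitz bounds on the model error. Conservatism is measured by the factor by which these bounds must be enlarged to justify every rejection. For the second-order cone program of Taylor et al., no finite factor suffices. We construct conic programs that accept every input accepted by theirs. If the input matrix is measured in the Frobenius norm, or there is one input, a second-order cone program with $O(N^2)$ cones is exact. For the spectral norm and any fixed $\varepsilon>0$, a semidefinite program achieves the factor $1+\varepsilon$. Its size is polynomial in $N$, the dimensions, and the logarithm of the aspect ratio of the sampled and current states. Achieving an inverse-polynomial $\varepsilon$ is NP-hard. We also give a necessary and sufficient feasibility condition for the exact controller that does not require bounded uncertainty.

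## I. Introduction

Controllers for robots and vehicles must often guarantee stability or safety from an inaccurate model and a limited record of experiments. Error in the input matrix is particularly harmful, since its effect grows with the control effort. Experiments are costly, so when a robust controller becomes infeasible it matters whether the data are insufficient or the controller has failed to use them.

Taylor, Dorobantu, Dean, Recht, Yue, and Ames [1] treat stability and safety together through CCFs, which include control Lyapunov functions [2] and control barrier functions [3]. From each sample and a Lipschitz bound they derive one constraint on the model error at the current state. Their main results express the resulting robust controller as a second-order cone program (SOCP) and give a geometric feasibility test for bounded uncertainty sets. Feasibility of related cone constraints is studied in [4], [5].

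Lipschitz bounds have also been used to enclose barrier derivatives [6] and Hamiltonians [7]. The interval method of [8] propagates information between samples, and Mesbah and Verginis [9] build safety filters on it. These methods guarantee that the true dynamics lie in the enclosure. The converse question is whether the worst case in the enclosure comes from a system that fits the data. Such converses are known for directly sampled scalar Lipschitz functions [10], and they are central to data informativity for linear systems [11]. To our knowledge, none is available in the setting of [1], where a sample reveals only one combination of the drift and the input matrix.

**Contribution:** We supply this converse for noise-free data and global Lipschitz bounds. Call a controller *$\kappa$-lossless* if it is robust to all models that fit the data and the bounds, and each input it rejects fails for a model that fits the data with bounds $\kappa$ times larger. The controller of [1] is not $\kappa$-lossless for any constant $\kappa$ (Example 1).

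- Theorem 1 gives $\kappa=1$ for the Frobenius norm or a single input, and $\kappa=\sqrt2$ for the spectral norm, with $O(N^2)$ norm constraints. Its main part gives $\kappa=1+\varepsilon$ for the spectral norm with $(1+\log\Delta)(N+1)^{O(\varepsilon^{-2}\log(2/\varepsilon))}$ constraints, in all dimensions. Here $\Delta$ is the aspect ratio of the sampled and current states. When the Lipschitz bounds are strict, each controller is a single conic program.
- Theorem 2 shows that, for the spectral norm, running time polynomial in both the input length and $1/\varepsilon$ is impossible unless P = NP.
- Theorem 3 characterizes feasibility of the exact controller, and bounds it from both sides for the others, without any excitation condition. It covers a tangency case in which the test of [1] fails as stated (Example 2).

## II. Background

This section recalls certificate-based control, the uncertainty model of [1], and two facts about Lipschitz maps. We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$.

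### A. Control Certificate Functions

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,$$
with $f,g$ locally Lipschitz. Fix a continuously differentiable $C:\mathbb R^n\to\mathbb R$ and a continuous $\alpha:\mathbb R\to\mathbb R$. The function $C$ is a CCF if at every state some input satisfies
$$\nabla C(x)^\top(f(x)+g(x)u)+\alpha(C(x))\le0. \tag{1}$$
Suitable choices of $C$ and $\alpha$ make (1) a Lyapunov or a barrier condition. With known dynamics, one enforces it by projecting a desired input $k_d(x)$ onto the solution set of (1).

### B. Model Uncertainty

We know a locally Lipschitz nominal model $(\hat f,\hat g)$, but not the errors $\tilde f=f-\hat f$ and $\tilde g=g-\hat g$. Matrices carry a norm $\|\cdot\|$, either spectral or Frobenius, with dual norm $\|\cdot\|_*$. The arguments of [1] apply to both, and the two coincide when $\min(m,n)=1$.

**Assumption 1.** Constants $L_f,L_g>0$ are known with $\operatorname{Lip}(\tilde f)\le L_f$ and $\operatorname{Lip}(\tilde g)\le L_g$ on $\mathbb R^n$.

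We call the bounds *strict* if both inequalities are strict. Any valid bounds become strict after an arbitrarily small increase.

The data are $N\ge1$ exact samples $(x_i,u_i,\dot x_i)$. They determine
$$F_i=\dot x_i-\hat f(x_i)-\hat g(x_i)u_i=\tilde f(x_i)+\tilde g(x_i)u_i .$$
If the errors at $x$ are $(\tilde g(x),\tilde f(x))=(A,b)$, the left side of (1) equals
$$R(x,u;A,b)=\nabla C(x)^\top\big(\hat f(x)+b+(\hat g(x)+A)u\big)+\alpha(C(x)).$$
The controller of [1] projects $k_d(x)$ onto the set $K_{\rm DR}(x)$ of inputs for which $R\le0$ on
$$\mathcal U(x)=\big\{(A,b):\ |b+Au_i-F_i|\le(L_f+L_g|u_i|)\,|x-x_i|\ \text{ for all } i\big\}. \tag{2}$$

### C. Lipschitz Extension

*Kirszbraun's theorem* [12] states that an $L$-Lipschitz map from a subset of one Euclidean space into another extends to an $L$-Lipschitz map on the whole space.

The *Johnson–Lindenstrauss lemma* [13] states that for $\eta\in(0,1)$ and any set $X$ of $P\ge2$ points in a Euclidean space, there are points $y_\xi$, $\xi\in X$, in dimension $O(\eta^{-2}\log P)$ with
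$$|\xi-\zeta|\le|y_\xi-y_\zeta|\le(1+\eta)|\xi-\zeta|\qquad(\xi,\zeta\in X). \tag{3}$$

## III. Data-Driven Robust Control Synthesis

In this section we define the largest input set that the data justify, and then construct convex programs that attain or approach it.

For $\kappa\ge1$, let $\mathcal M_\kappa$ be the set of *models* $(\varphi,\Gamma)$, with $\varphi:\mathbb R^n\to\mathbb R^n$ and $\Gamma:\mathbb R^n\to\mathbb R^{n\times m}$, such that
$$\operatorname{Lip}(\varphi)\le\kappa L_f,\qquad \operatorname{Lip}(\Gamma)\le\kappa L_g,\qquad \varphi(x_i)+\Gamma(x_i)u_i=F_i\ \text{ for all } i.$$
This set is convex and contains $(\tilde f,\tilde g)$. Define
$$K^\star_\kappa(x)=\{u:\ R(x,u;\Gamma(x),\varphi(x))\le0\ \text{ for all }(\varphi,\Gamma)\in\mathcal M_\kappa\}.$$

**Definition 1 (Lossless Input Set).** A set $K\subseteq\mathbb R^m$ is *$\kappa$-lossless at $x$* if
$$K^\star_\kappa(x)\subseteq K\subseteq K^\star_1(x).$$

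No method that guarantees (1) from the data and Assumption 1 alone can accept an input outside $K_1^\star(x)$. This is the same information that (2) uses. In particular, we do not require $C$ to be a CCF for the models. Knowledge that $f(0)=0$ can be entered as the sample $(0,0,0)$.

We replace the unknown functions by finitely many values subject to interpolation conditions, as is done in the performance estimation of optimization methods [14]. For Euclidean targets, Kirszbraun's theorem says that pairwise conditions suffice. It does not apply to the spectral norm, and the following lemma is our substitute. The *aspect ratio* of a finite set is its diameter divided by its smallest nonzero distance.

**Lemma 1 (Finite Interpolation Conditions).** *There is an absolute constant $c$ with the following property. Let $Z$ be a finite-dimensional normed space, $L>0$, and $\varepsilon\in(0,1]$. Let $X\subset\mathbb R^n$ have $P\ge2$ points and aspect ratio $\Delta$, and put*
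$$\nu=\min\{n,\lceil c\,\varepsilon^{-2}\log P\rceil\},\qquad S=P\,(1+\log_2\Delta)\,(c/\varepsilon)^{3\nu}. \tag{4}$$
*There is a system $\Sigma_\varepsilon$ of at most $S$ inequalities in at most $S$ unknowns from $Z$, among them $(w_\xi)_{\xi\in X}$. Each inequality bounds the norm of a real linear combination of unknowns by a positive constant. Moreover:*

*(a) If $\Gamma:\mathbb R^n\to Z$ is $L$-Lipschitz, then $\Sigma_\varepsilon$ has a solution with $w_\xi=\Gamma(\xi)$.*

*(b) For every solution there is a $(1+\varepsilon)L$-Lipschitz $\Gamma:\mathbb R^n\to Z$ with $\Gamma(\xi)=w_\xi$.*

The proof draws on several known ideas. Dimension reduction was combined with Kirszbraun's theorem in [13]. Smoothing followed by coordinatewise affine interpolation is used by Pernecká and Smith [15], and gluing across dyadic scales goes back to Whitney [16]. The additional step is to smooth with a product Laplace density. Its translates have bounded ratios, a property familiar from differential privacy [17]. This makes the error in the slope independent of the dimension, so that a grid of size only exponential in $\nu$ suffices.

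*Proof.* Put $\eta=\varepsilon/12$.

*1) Dimension reduction.* Choose $Y=\{y_\xi\}\subset\mathbb R^\nu$ satisfying (3), with $y_\xi=\xi$ if $\nu=n$. Kirszbraun's theorem gives a $(1+\eta)$-Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^\nu$ with $\Phi(\xi)=y_\xi$. It also gives a $1$-Lipschitz map $\Psi:\mathbb R^\nu\to\mathbb R^n$ with $\Psi(y_\xi)=\xi$. These two maps are used only in the analysis.

*2) The system.* Let $d(y)=\operatorname{dist}(y,Y)$, and let $r_0$ be half the smallest nonzero distance in $Y$. Set
$$r_j=2^jr_0,\qquad h_j=\eta^2r_j/\sqrt\nu .$$
Let $J$ be the least index with $r_J\ge\operatorname{diam}Y$, so that $J\le3+\log_2\Delta$.

For $0\le j\le J$, let $\mathcal Q_j$ be the family of closed cubes of the grid $h_j\mathbb Z^\nu$ that meet $\{d\le3r_j\}$. Let $\Omega_j$ be their union. For $j<J$, each cube of $\mathcal Q_j$ lies in a cube of $\mathcal Q_{j+1}$.

Introduce an unknown $c_j(z)\in Z$ for each vertex $z$ of a cube in $\mathcal Q_j$. Let $G_j:\Omega_j\to Z$ interpolate these values and be multi-affine on each cube, meaning affine in each coordinate separately. Then $G_j$ is continuous. A multi-affine map on a cube is, at each point, a convex combination of its vertex values, with weights that depend only on the point.

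At a vertex $z$ of $Q\in\mathcal Q_j$, the derivative of $G_j|_Q$ is
$$D_{j,Q,z}\,v=\sum_{a=1}^{\nu}v_a\,\frac{c_j(z+s_ah_je_a)-c_j(z)}{s_ah_j},$$
where the signs $s_a\in\{\pm1\}$ point from $z$ into $Q$. Fix an $\eta$-net $\mathcal E$ of the unit sphere of $\mathbb R^\nu$ with at most $(3/\eta)^\nu$ points. The system $\Sigma_\varepsilon$ is
$$\|D_{j,Q,z}\,v\|\le e^\eta L\qquad(j\le J,\ Q\in\mathcal Q_j,\ z\text{ a vertex of }Q,\ v\in\mathcal E), \tag{5}$$
$$\|G_{j+1}(z)-G_j(z)\|\le6\eta Lr_j\qquad(j<J,\ z\text{ a vertex of a cube in }\mathcal Q_j), \tag{6}$$
$$\|G_0(y_\xi)-w_\xi\|\le2\eta Lr_0\qquad(\xi\in X). \tag{7}$$

The cubes of $\mathcal Q_j$ have diameter $\eta^2r_j$, so they lie in $P$ balls of radius $4r_j$. The unit ball of $\mathbb R^\nu$ has volume at most $(2\pi e/\nu)^{\nu/2}$. Comparing volumes gives $|\mathcal Q_j|\le P(17/\eta^2)^\nu$. The numbers of inequalities and of unknowns are therefore at most $3(J+1)P(102/\eta^3)^\nu$. This is at most $S$ for a suitable $c$.

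*3) Proof of (a).* The map $H=\Gamma\circ\Psi$ is $L$-Lipschitz, and $H(y_\xi)=\Gamma(\xi)$. Put $\beta_j=h_j/\eta$ and
$$p_j(t)=\prod_{a=1}^\nu\frac{e^{-|t_a|/\beta_j}}{2\beta_j},\qquad c_j(z)=\int H(z+t)\,p_j(t)\,dt .$$
Since $\int|t|^2p_j(t)\,dt=2\nu\beta_j^2$, we have $\|c_j(z)-H(z)\|\le\sqrt2\,\eta Lr_j$. Taking convex combinations over the vertices of a cube gives
$$\|G_j(y)-H(y)\|\le(\sqrt2\,\eta+\eta^2)Lr_j\le2\eta Lr_j\qquad(y\in\Omega_j).$$
This proves (7), and also (6) because $r_{j+1}=2r_j$.

By Rademacher's theorem, $H$ is differentiable almost everywhere, with $\|DH(\cdot)v\|\le L|v|$. Integrate $\partial_aH$ along an edge and change variables to obtain
$$\frac{c_j(z+s_ah_je_a)-c_j(z)}{s_ah_j}=\int\partial_aH(z+t)\,\rho_a(t)\,p_j(t)\,dt,$$
where
$$\rho_a(t)=\int_0^1\frac{p_j(t-\theta s_ah_je_a)}{p_j(t)}\,d\theta .$$
The integrand lies in $(0,e^{h_j/\beta_j}]=(0,e^\eta]$. Hence the vector $v(t)=(v_a\rho_a(t))_a$ has length at most $e^\eta|v|$, and
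$$\|D_{j,Q,z}\,v\|=\Big\|\int DH(z+t)\,v(t)\,p_j(t)\,dt\Big\|\le e^\eta L|v| .$$
This proves (5).

*4) Proof of (b).* Take any solution. On each cube, $y\mapsto DG_j(y)v$ is multi-affine, so (5) extends from the vertices to the whole cube. Every linear map $T:\mathbb R^\nu\to Z$ satisfies $\|T\|\le(1-\eta)^{-1}\max_{v\in\mathcal E}\|Tv\|$. Thus, inside each cube,
$$\|DG_j\|\le\frac{e^\eta}{1-\eta}\,L\le(1+3\eta)L .$$
The difference $G_{j+1}-G_j$ is multi-affine on each cube of $\mathcal Q_j$, so (6) holds throughout $\Omega_j$.

Let $\theta_j:[0,\infty)\to[0,1]$ be constant on $[0,r_0]$ and affine on each $[r_i,r_{i+1}]$, with $\theta_j(r_i)=\delta_{ij}$ for all $i\ge0$. Define
$$G(y)=\sum_{j=0}^J\theta_j(d(y))\,G_j(y)+\sum_{\xi\in X}\Big(1-\frac{|y-y_\xi|}{r_0}\Big)_+\big(w_\xi-G_0(y_\xi)\big).$$
The weight $\theta_j$ vanishes on $[2r_j,\infty)$, while $\Omega_j\supseteq\{d\le3r_j\}$. Each term therefore extends by zero to a locally Lipschitz map on $\mathbb R^\nu$. The open balls of radius $r_0$ about the points $y_\xi$ are disjoint, so $G(y_\xi)=w_\xi$.

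On $\{d<r_0\}$, (7) gives $\|DG\|\le(1+5\eta)L$ almost everywhere. On $\{r_j<d<r_{j+1}\}$ with $j<J$, we have
$$G=(1-t)G_j+tG_{j+1},\qquad t=d/r_j-1 .$$
Here $t$ takes values in $[0,1]$ and is $1/r_j$-Lipschitz, so (6) gives $\|DG\|\le(1+9\eta)L$ almost everywhere. The sets $\{d=r_j\}$ lie in finitely many spheres and have measure zero.

Let $B$ be the closed ball of radius $\operatorname{diam}Y$ about a point of $Y$. It is convex and $Y\subset B\subset\{d\le r_J\}$, so $G$ is $(1+9\eta)L$-Lipschitz on $B$. Let $\Pi_B$ be the nearest-point projection onto $B$, and put $\Gamma=G\circ\Pi_B\circ\Phi$. Then $\Gamma(\xi)=w_\xi$ and
$$\operatorname{Lip}(\Gamma)\le(1+9\eta)(1+\eta)L\le(1+\varepsilon)L .\qquad\blacksquare$$

We now define the controllers. Fix a state $x$, and let $X$ be the set of distinct points among $x,x_1,\dots,x_N$. Let $\mathcal P_0(x)$ consist of the families $(A_\xi,b_\xi)_{\xi\in X}$ that satisfy
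$$b_{x_i}+A_{x_i}u_i=F_i,\qquad|b_\xi-b_\zeta|\le L_f|\xi-\zeta|,\qquad\|A_\xi-A_\zeta\|\le L_g|\xi-\zeta| \tag{8}$$
for all $i$ and all $\xi\ne\zeta$ in $X$.

For $\varepsilon\in(0,1]$, take $\Sigma_\varepsilon$ with $Z=(\mathbb R^{n\times m},\|\cdot\|)$ and $L=L_g$. Let $\mathcal P_\varepsilon(x)$ consist of those families in $\mathcal P_0(x)$ for which $\Sigma_\varepsilon$ has a solution with $w_\xi=A_\xi$. If $X$ is a single point, we let $\Sigma_\varepsilon$ be empty and $\Delta=1$. Properties (a) and (b) of Lemma 1 then hold trivially.

**Definition 2 (Interpolating Robust Controller).** For $\varepsilon\in[0,1]$, let
$$K_\varepsilon(x)=\{u:\ R(x,u;A_x,b_x)\le0\ \text{ for every family in }\mathcal P_\varepsilon(x)\},$$
$$k_\varepsilon(x)=\operatorname*{argmin}_{u\in K_\varepsilon(x)}\tfrac12|u-k_d(x)|^2 .$$

**Theorem 1 (Lossless Robust Control Synthesis).** *Under Assumption 1, the following hold for every $x\in\mathbb R^n$ and $\varepsilon\in(0,1]$.*

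*(a) $K_{\rm DR}(x)\subseteq K_0(x)\subseteq K_\varepsilon(x)\subseteq K_1^\star(x)$.*

*(b) For the Frobenius norm, or when $\min(m,n)=1$, we have $K_0(x)=K_1^\star(x)$.*

*(c) For the spectral norm, $K_0(x)$ is $\sqrt2$-lossless.*

*(d) $K_\varepsilon(x)$ is $(1+\varepsilon)$-lossless.*

*(e) If the Lipschitz bounds are strict, each of $k_0(x)$ and $k_\varepsilon(x)$ is given by one conic program. This is an SOCP in case (b), and otherwise a semidefinite program with blocks of order $O(n+m)$. For $k_0$ it has $O(N^2)$ cones. For $k_\varepsilon$ it has $O(N^2+S)$ cones, with $S$ as in (4). In particular, for all $n$ and $m$, the number of cones is at most*
$$(1+\log_2\Delta)\,(N+1)^{O(\varepsilon^{-2}\log(2/\varepsilon))},$$
*where $\Delta$ is the aspect ratio of $X$.*

*Proof.* (a) Every family in $\mathcal P_0(x)$ satisfies
$$b_x+A_xu_i-F_i=(b_x-b_{x_i})+(A_x-A_{x_i})u_i .$$
By (8), $(A_x,b_x)\in\mathcal U(x)$, which gives the first inclusion. The second follows from $\mathcal P_\varepsilon(x)\subseteq\mathcal P_0(x)$. By Lemma 1(a), every model in $\mathcal M_1$ restricts on $X$ to a family in $\mathcal P_\varepsilon(x)$, which gives the third.

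For (b)–(d), it suffices to match each admissible family with a model in the appropriate $\mathcal M_\kappa$ that gives the same value of $R$ at $x$ for every $u$.

(b) Both target spaces are Euclidean. Kirszbraun's theorem extends $\xi\mapsto b_\xi$ and $\xi\mapsto A_\xi$ to a model in $\mathcal M_1$.

(c) If $\nabla C(x)=0$, then $R$ does not depend on $(A,b)$ and the claim is immediate. Otherwise put $\hat n=\nabla C(x)/|\nabla C(x)|$ and $\Pi=I-\hat n\hat n^\top$. Take a family in $\mathcal P_0(x)$. The maps $\xi\mapsto\hat n^\top b_\xi$ and $\xi\mapsto A_\xi^\top\hat n$ have Euclidean targets and Lipschitz constants at most $L_f$ and $L_g$. Extend them, with the same bounds, to $\psi:\mathbb R^n\to\mathbb R$ and $\gamma:\mathbb R^n\to\mathbb R^m$. Take the remaining components from the true errors:
$$\varphi=\Pi\tilde f+\hat n\psi,\qquad\Gamma=\Pi\tilde g+\hat n\gamma^\top .$$
This model fits the data, since $\varphi(x_i)+\Gamma(x_i)u_i=\Pi F_i+\hat n\hat n^\top F_i=F_i$. For a unit vector $v$, orthogonality gives
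$$|(\Gamma(y)-\Gamma(y'))v|^2=|\Pi(\tilde g(y)-\tilde g(y'))v|^2+|(\gamma(y)-\gamma(y'))^\top v|^2\le2L_g^2|y-y'|^2 .$$
The same computation applies to $\varphi$. Thus $(\varphi,\Gamma)\in\mathcal M_{\sqrt2}$, and $\hat n^\top(\varphi(x)+\Gamma(x)u)=\hat n^\top(b_x+A_xu)$.

(d) Extend $(b_\xi)$ by Kirszbraun's theorem and $(A_\xi)$ by Lemma 1(b). The result lies in $\mathcal M_{1+\varepsilon}$.

(e) Collect the unknowns of (8), and of $\Sigma_\varepsilon$ when it is present, into a vector $z$. The constraints take the form $Ez=F$ and $\|T_lz\|_l\le a_l$, with $a_l>0$. Also
$$R(x,u;A_x,b_x)=R(x,u;0,0)+\langle\ell(u),z\rangle$$
with $\ell$ affine in $u$. We claim that $u$ is accepted exactly when there are $\lambda$ and $(\Lambda_l)$ with
$$E^\top\lambda+\sum_lT_l^\top\Lambda_l=\ell(u),\qquad R(x,u;0,0)+\lambda^\top F+\sum_la_l\|\Lambda_l\|_{l,*}\le0. \tag{9}$$
Sufficiency follows by pairing the equality with any feasible $z$.

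For necessity, choose $\theta\in(0,1)$ such that $\tilde g/\theta$ is $L_g$-Lipschitz. Apply Lemma 1(a) to this map and multiply the solution by $\theta$. Together with $b_\xi=\tilde f(\xi)$, this gives a point that satisfies $Ez=F$ and satisfies every inequality strictly. If $u$ is accepted, the supremum of $\langle\ell(u),z\rangle$ over feasible $z$ is at most $-R(x,u;0,0)$. By Slater's theorem [18, §5.2.3], the dual optimum equals this supremum and is attained, which gives (9).

The controller therefore minimizes $|u-k_d(x)|$ subject to (9). Each dual norm is Euclidean or nuclear, and a nuclear norm bound has a semidefinite representation of order $n+m$. The counts follow from (8) and (4). $\blacksquare$

For $k_0$, the constraints (9) have a simple form. The variables are $\lambda_i\in\mathbb R^n$, $\mu_{\xi\zeta}=-\mu_{\zeta\xi}\in\mathbb R^n$, and $M_{\xi\zeta}=-M_{\zeta\xi}\in\mathbb R^{n\times m}$, subject to
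$$R(x,u;0,0)+\sum_i\lambda_i^\top F_i+\sum_{\{\xi,\zeta\}}|\xi-\zeta|\big(L_f|\mu_{\xi\zeta}|+L_g\|M_{\xi\zeta}\|_*\big)\le0,$$
$$\sum_{\zeta\ne\xi}[\,M_{\xi\zeta}\ \ \mu_{\xi\zeta}\,]+\sum_{i:\,x_i=\xi}\lambda_i[\,u_i^\top\ \ 1\,]=\mathbf 1_{\xi=x}\,\nabla C(x)[\,u^\top\ \ 1\,]\qquad(\xi\in X).$$
These are flow constraints on the complete graph on $X$. The program of [1], obtained by the same duality argument, uses only the edges incident to $x$.

**Remark 1.** For rational states, $\log\Delta$ is at most linear in the input length. For fixed $n$, (4) gives $S=O(N(1+\log\Delta)\,\varepsilon^{-3n})$, which is also polynomial in $1/\varepsilon$.

**Remark 2.** The proof of (c) uses only $\hat n^\top b_\xi$ and $A_\xi^\top\hat n$. Imposing (8) on these components alone gives, for strict bounds, a $\sqrt2$-lossless SOCP whose size does not depend on $n$. Under entrywise Lipschitz bounds, the type used in [8], [9], the proof of (b) applies entry by entry and gives an exact polyhedral uncertainty set.

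## IV. Complexity

In this section we show that the approximation in Theorem 1(d) cannot be removed efficiently. The reduction uses the theorem of Motzkin and Straus [19]: for a graph with edge set $E$ and clique number $\omega$,
$$\max\Big\{\sum_{ab\in E}s_as_b:\ s\ge0,\ \sum_as_a\le1\Big\}=\frac12\Big(1-\frac1\omega\Big). \tag{10}$$
This identity is a standard route to the hardness of tensor norms [20]. The difficulty here is that models may be nonlinear, so the data must force them to behave like a tensor.

**Theorem 2 (Hardness of Exact Synthesis).** *For the spectral norm and $\kappa=1+n^{-15}$, it is NP-hard to distinguish $u\in K_\kappa^\star(x)$ from $u\notin K_1^\star(x)$, with $n$ and $m$ part of the input. This holds for rational instances with zero nominal model, affine $C$, $\alpha(r)=r$, and data from a system satisfying Assumption 1 with strict bounds.*

Consequently, unless P = NP, no algorithm tests membership in a $(1+\varepsilon)$-lossless set in time polynomial in the input length and $1/\varepsilon$.

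*Proof.* Take a graph with vertices $V=\{1,\dots,q\}$, edges $E$, and clique number $\omega$, and an integer $2\le\omega_0\le q$. Deciding whether $\omega\ge\omega_0$ is NP-hard. By adding isolated vertices, we may assume that $q$ exceeds any given absolute constant.

*1) A family of models.* Let $\mathbb R^n=\mathbb R^V\oplus\mathbb R^E\oplus\mathbb R$, with basis vectors $e_a$, $e_{ab}$, and $e_*$. Inputs are pairs $(u_0,w)\in\mathbb R\times\mathbb R^V$. For $t\in\mathbb R$, define
$$B_t(w)y=t\Big(\sum_{a\in V}w_ay_a\Big)e_*+\frac12\sum_{ab\in E}(w_ay_b+w_by_a)\,e_{ab},$$
$$\Gamma_t(y)(u_0,w)=u_0\,y+\big(B_t(w)-B_t(w)^\top\big)y .$$
For unit vectors $w,y$, put $s_a=(w_a^2+y_a^2)/2$. Cauchy–Schwarz gives $(w_ay_b+w_by_a)^2\le4s_as_b$. By (10),
$$|B_t(w)y|\le\sigma_t:=\sqrt{t^2+\tfrac12(1-1/\omega)}. \tag{11}$$
Equality holds when $w=y$ is the normalized indicator of a maximum clique.

The matrix $B_t(w)$ maps $\mathbb R^V$ into its orthogonal complement and vanishes on that complement. Hence $B_t(w)-B_t(w)^\top$ has the same spectral norm as $B_t(w)$. It is also skew-symmetric, so
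$$|\Gamma_t(y)(u_0,w)|^2\le(u_0^2+\sigma_t^2|w|^2)\,|y|^2 .$$
Put $\tau_j=\sqrt{(1+1/j)/2}$. Since $\Gamma_t$ is linear in $y$, it is $1$-Lipschitz whenever $|t|\le\tau_\omega$.

*2) The instance.* Let $f=0$, $g=\Gamma_0$, $L_f=1$, and $L_g=1+n^{-15}$. Sample the following pairs of states and inputs:

- (D1) the states $0$ and $e_{ab}$, $ab\in E$, each with every basis input;
- (D2) every basis state, with the input $(1,0)$;
- (D3) the state $e_b$ with the input $(0,e_a)$ for $a\ne b$ in $V$, and the state $(e_1+e_a)/2$ with the input $(0,e_1-e_a)$ for $a\in V\setminus\{1\}$;
- (D4) each state above, with the zero input.

The part of $\Gamma_t(y)(u_0,w)$ that depends on $t$ is $t[(\sum_aw_ay_a)e_*-y_*w]$. It vanishes on all sampled pairs, so $(0,\Gamma_t)$ fits the data for every $t$.

We have $\tau_{\omega_0-1}-\tau_{\omega_0}\ge1/(4q^2)$. Choose a multiple $\theta$ of $1/(8q^2)$ with
$$\tau_{\omega_0}+1/(8q^2)\le\theta<\tau_{\omega_0-1}.$$
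Let $C(y)=y_*-\theta$, $x=e_1$, and $u=(0,e_1)$. The instance can be built in polynomial time.

By (D4), any model $(\varphi,\Gamma)$ that fits the data has $\varphi=0$ at every sampled state, including $x$. Abbreviate $\Gamma(y)(0,w)$ to $\Gamma(y)w$. For such a model,
$$R=\langle\Gamma(e_1)e_1,e_*\rangle-\theta .$$

*3) Small clique number.* If $\omega<\omega_0$, the model $(0,\Gamma_{\tau_\omega})\in\mathcal M_1$ gives $R=\tau_\omega-\theta>0$. Hence $u\notin K_1^\star(x)$.

*4) Rigidity.* Let $(\varphi,\Gamma)\in\mathcal M_\kappa$. Then $\Gamma(0)=0$ and $\operatorname{Lip}(\Gamma)^2\le1+\eta$, where $\eta=5n^{-15}\le1$. Let $T$ be the simplex whose vertices $v_j$ are $0$ and the basis states. Put $\gamma(y)=\Gamma(y)(1,0)$, so that $\gamma(v_j)=v_j$. For a convex combination $y=\sum_j\lambda_jv_j$,
$$|\gamma(y)-y|^2+\sum_j\lambda_j|y-v_j|^2=\sum_j\lambda_j|\gamma(y)-v_j|^2\le(1+\eta)\sum_j\lambda_j|y-v_j|^2 .$$
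The last sum is at most $1$, so $|\gamma(y)-y|\le\sqrt\eta$ on $T$.

For $y,y'\in T$ and a unit vector $w\in\mathbb R^V$, put
$$z=y-y',\qquad D=\Gamma(y)-\Gamma(y'),\qquad d_0=D(1,0),\qquad d_1=D(0,w).$$
Then $|z|^2\le2$, $|d_0-z|\le2\sqrt\eta$, and $|d_1|\le2$. The matrix $(1+\eta)|z|^2I-D^\top D$ is positive semidefinite. Its minor on the orthonormal vectors $(1,0)$ and $(0,w)$ gives
$$\langle d_0,d_1\rangle^2\le4\big((1+\eta)|z|^2-|d_0|^2\big)\le4\big(2\eta+4\sqrt{2\eta}\big)\le36\sqrt\eta .$$
Hence $|\langle z,d_1\rangle|\le6\eta^{1/4}+4\sqrt\eta\le10\eta^{1/4}$. Apply this to the pairs $(y,y')$, $(y,0)$, and $(y',0)$. With $\delta=30\eta^{1/4}$, we obtain
$$|\langle\Gamma(y)w,y'\rangle+\langle\Gamma(y')w,y\rangle|\le\delta|w|\qquad(y,y'\in T,\ w\in\mathbb R^V). \tag{12}$$

*5) Large clique number.* Suppose $\omega\ge\omega_0$, and let $t=\langle\Gamma(e_1)e_1,e_*\rangle$. We must show that $t\le\theta$. Define $M_{ba}=-\langle\Gamma(e_*)e_a,e_b\rangle$ for $a,b\in V$. Taking $y'=e_*$ in (12) gives
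$$|\langle\Gamma(y)w,e_*\rangle-y^\top Mw|\le\delta|w|\qquad(y\in T\cap\mathbb R^V). \tag{13}$$
The first term vanishes on the pairs (D3). Thus $|M_{ba}|\le\delta$ for $a\ne b$, and $|M_{11}-M_{aa}|\le(2\sqrt2+2)\delta\le5\delta$. Also $|M_{11}-t|\le\delta$. Every entry of $M-tI$ therefore has absolute value at most $6\delta$.

Let $\chi$ be the indicator of a maximum clique, and put $y=\chi/\omega\in T$ and $w=\chi/\sqrt\omega$. By (13), the $e_*$ components of $\Gamma(y)w$ and $B_t(w)y$ differ by at most $7\sqrt q\,\delta$. By (D1), $\Gamma(e_{ab})w=-B_t(w)^\top e_{ab}$. So (12) with $y'=e_{ab}$ shows that their $e_{ab}$ components differ by at most $\delta$. The vector $B_t(w)y$ has no other components. Using the equality case of (11),
$$\frac{\sigma_t}{\sqrt\omega}=|B_t(w)y|\le|\Gamma(y)w|+\delta\sqrt{49q+|E|}\le\frac{1+\eta}{\sqrt\omega}+8q\delta .$$
Thus $\sigma_t\le1+\beta$, where $\beta=\eta+8q^{3/2}\delta=O(q^{-9/4})$. For large $q$, this gives $t^2\le\tau_\omega^2+3\beta$. Since $\tau_\omega\ge1/\sqrt2$,
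$$t\le\tau_\omega+3\beta\le\tau_{\omega_0}+1/(8q^2)\le\theta .$$
Hence $u\in K_\kappa^\star(x)$. $\blacksquare$

## V. Feasibility

In this section we relate feasibility of the robust controller to properties of individual models. Each model determines a pair $(p,q)\in\mathbb R^m\times\mathbb R$ through
$$R(x,u;\Gamma(x),\varphi(x))=q+p^\top u .$$
Let $\mathcal V_\kappa(x)$ be the convex set of pairs that arise from $\mathcal M_\kappa$. It may be unbounded. Define
$$\rho_\kappa(x)=\sup_{(p,q)\in\mathcal V_\kappa(x)}\frac{(q+p^\top k_d(x))_+}{|p|},$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. The quotient is the smallest correction of $k_d(x)$ that would enforce (1) if that model were known to be true.

**Theorem 3 (Feasibility of Lossless Controllers).** *Let Assumption 1 hold, and let $K$ be $\kappa$-lossless at $x$.*

*(a) With the convention $\operatorname{dist}(\cdot,\emptyset)=\infty$,*
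$$\rho_1(x)\le\operatorname{dist}(k_d(x),K)\le\rho_\kappa(x).$$
*In the setting of Theorem 1(b), the controller $k_0$ is therefore feasible at $x$ if and only if $\rho_1(x)<\infty$. In that case $|k_0(x)-k_d(x)|=\rho_1(x)$.*

*(b) Some input satisfies $\sup_{(p,q)\in\mathcal V_\kappa(x)}(q+p^\top u)<0$ if and only if*
$$\mathcal V_\kappa(x)\cap\big(\{0\}\times[0,\infty)\big)=\emptyset. \tag{14}$$
*In particular, if $K$ is empty, there is a single model in $\mathcal M_\kappa$ for which no input satisfies (1) strictly at $x$.*

Thus infeasibility is always explained by a globally defined system that reproduces the data and has Lipschitz constants within the factor $\kappa$ of the bounds.

*Proof.* (a) It suffices to prove $\operatorname{dist}(k_d(x),K_\kappa^\star(x))=\rho_\kappa(x)$ for every $\kappa\ge1$. The set $K_\kappa^\star(x)$ lies in the solution set of each model, so the distance is at least $\rho_\kappa(x)$.

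Suppose $\rho=\rho_\kappa(x)$ is finite, and let $B$ be the closed ball of radius $\rho$ about $k_d(x)$. Sion's theorem [21] permits exchanging minimum and supremum for a continuous bi-affine function on two convex sets when the minimizing set is compact. Hence
$$\min_{u\in B}\ \sup_{\mathcal V_\kappa(x)}(q+p^\top u)=\sup_{\mathcal V_\kappa(x)}\big(q+p^\top k_d(x)-\rho|p|\big)\le0 .$$
So $B$ meets $K_\kappa^\star(x)$.

(b) *Necessity.* A pair $(0,q)$ with $q\ge0$ gives $q+p^\top u\ge0$ for every $u$.

*Sufficiency.* Let
$$\mathcal W=\{(\Gamma(x),\varphi(x)):(\varphi,\Gamma)\in\mathcal M_\kappa\},\qquad\mathcal N=\{(A,b):b+Au_i=0\text{ for all }i\}.$$
Adding a constant from $\mathcal N$ to a model keeps it in $\mathcal M_\kappa$. Thus $\mathcal W=(\mathcal W\cap\mathcal N^\perp)+\mathcal N$.

The linear map $(A,b)\mapsto(b+Au_i)_i$ is injective on $\mathcal N^\perp$. It is bounded on $\mathcal W$, because the inequalities in (2) hold there with right sides multiplied by $\kappa$. The set $\mathcal W$ is also closed. Indeed, by Arzelà–Ascoli, any sequence of models whose values at $x$ converge has a subsequence converging locally uniformly to a member of $\mathcal M_\kappa$. Therefore $\mathcal W\cap\mathcal N^\perp$ is compact.

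Passing to the pairs $(p,q)$ gives $\mathcal V_\kappa(x)=\mathcal V'+W$. Here $\mathcal V'$ is compact and convex, and $W$ is a subspace orthogonal to $(u_1,1)$. By (14), $\mathcal V'$ is disjoint from the cone $(\{0\}\times[0,\infty))+W$, which is finitely generated and hence closed.

Strict separation gives a vector $(v,\tau)\perp W$ with $\tau\ge0$ and $\max_{\mathcal V'}(p^\top v+\tau q)<0$. Adding a small positive multiple of $(u_1,1)$ preserves these properties and makes $\tau>0$. Then $u=v/\tau$ is the required input. It lies in $K_\kappa^\star(x)\subseteq K$, which proves the last assertion. $\blacksquare$

## VI. Examples

We compare these results with [1] on two systems that can be analyzed by hand.

**Example 1 (Unbounded Conservatism).** Fix $\kappa\ge1$ and put $h=1/(2\kappa)$. Let the true and nominal systems both be $\dot x=x+u$ on $\mathbb R$. Take $L_f=L_g=1$, $C(x)=x-1$, and $\alpha(r)=r$. Sample the state $1-h$ with the inputs $0$ and $h$. At the boundary state $x=1$,
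$$R=1+b+(1+A)u .$$
The pair $(A,b)=(-1,0)$ satisfies (2) and gives $R=1$ for every input. Hence $K_{\rm DR}(1)=\emptyset$.

However, the two samples force $\varphi(1-h)=\Gamma(1-h)=0$. Every model in $\mathcal M_\kappa$ therefore has $|\varphi(1)|\le\frac12$ and $|\Gamma(1)|\le\frac12$, so $-3\in K_\kappa^\star(1)$. The controller of [1] is infeasible, although one input is valid even with Lipschitz bounds $\kappa$ times larger. Theorem 1(b) gives the exact set
$$K_0(1)=\Big(-\infty,\ -\frac{1+h}{1-h}\Big].$$

**Example 2 (Tangency).** Theorem 2 of [1] asserts that, for bounded $\mathcal U(x)$, the set $K_{\rm DR}(x)$ is nonempty exactly when no member of $\mathcal U(x)$ gives $p=0$ and $q>0$. Sufficiency can fail when the pairs $(p,q)$ touch the endpoint of this open ray. This is why Theorem 3 uses a quotient in (a) and a closed ray in (b).

Let $n=2$, $m=1$, $C(y)=y_1$, $\alpha(r)=r$, $L_f=1$, and $L_g=\frac14$. Take
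$$\tilde f(y)=\tfrac89\big(y_2+\tfrac45\big)e_2,\qquad\tilde g=0,\qquad\hat f\equiv-\tilde f(0),\qquad\hat g\equiv\tfrac45e_1 .$$
Then $f(0)=0$ and $C$ is a CCF for the true system, as [1] assumes. Sample the state $e_2$ with the input $0$, and the state $-\frac45e_2$ with the inputs $\pm1$. At $x=0$,
$$\mathcal U(0)=\big\{(A,b):\ |b-\tfrac85e_2|\le1,\ |b\pm A|\le1\big\},\qquad p=\tfrac45+A_1,\qquad q=b_1 .$$
On this set, the parallelogram law gives $|A|^2+|b|^2\le1$. If $p=0$, then $|b|\le\frac35$, which forces $b=\frac35e_2$ and $q=0$. So the set is bounded and avoids the open ray.

For small $s>0$, take
$$b=\Big(s,\ \tfrac85-\sqrt{1-s^2}\Big),\qquad A=\frac{\sqrt{1-|b|^2}}{|b|}\,(-b_2,\ b_1).$$
All three constraints hold with equality. Moreover $q=s$ and $p=O(s^2)$. For every fixed $u$, we get $q+pu>0$ once $s$ is small enough. Hence $K_{\rm DR}(0)=\emptyset$.

## VII. Conclusion

With noise-free data and strict Lipschitz bounds, the set of inputs that the data certify has an exact second-order cone description for the Frobenius norm and for single-input systems. For the spectral norm, deciding membership is NP-hard. Semidefinite programs of size polynomial in the input length nevertheless recover the set up to any fixed factor $1+\varepsilon$ in the Lipschitz bounds.

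The exponent in that size bound is large, so the programs with $O(N^2)$ cones are the natural candidates for implementation. We have not determined whether their factor $\sqrt2$ is sharp. Continuity of the optimizers in the state and recursive feasibility also remain to be studied.
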